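\documentclass[preprint,12pt,number]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pset}{\mathcal P}
\newcommand{\Vset}{\mathcal V}
\newcommand{\Nset}{\mathcal N}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Cset}{\mathcal C}
\newcommand{\Bset}{\mathcal B}
\newcommand{\NB}{\operatorname{NB}}
\newcommand{\EVSI}{\operatorname{EVSI}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Choosing between Studies under Imprecise Probabilities:\\
A Blackwell Theorem on a Credal Set and an Inverse-Square Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Value-of-information analysis is used to choose between studies. When the prior
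is known only to lie in a credal set, a choice is robust if every admissible
measure supports it. We determine which choices can be robust. First, some
decision model robustly prefers study $d$ to study $f$ if and only if no
background evidence with posteriors in the credal set makes $f$ sufficient for
$d$. This links value-of-information envelopes to the catalytic comparison of
experiments. Second, on a finite parameter space, we study the largest ratio
$\kappa_R$ of the two values that any decision model can sustain when the prior
log-odds are uncertain by $\pm R$. Under a tail condition and a nondegeneracy
condition, $\kappa_R=\kappa_\infty+(\lambda+o(1))R^{-2}$. Here $\kappa_\infty$ is
the largest ratio of multivariate Hellinger divergences of the two studies, and
$\lambda$ is the principal Dirichlet eigenvalue of an explicit elliptic operator
on the polytope of admissible log-odds. The law also gives the asymptotically
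exact width of the narrowest catalyst, for any finite number of states.
Applications bound the share of the value of a large trial, or of perfect
information, that a smaller trial can robustly deliver.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A funder who can pay for only one of two studies will often compare their
expected values of sample information (EVSI). The comparison depends on the
prior, and the evidence may support a whole credal set $\Pset$ of priors
\cite{walley}. Iskandar \cite{iskandar} proposes reporting the envelope of the
classical value over $\Pset$, and calls a research conclusion robust when that
envelope lies on one side of the relevant threshold. His analysis concerns a given
decision model. It leads to a more basic question. Which conclusions can be
robust at all, and how quickly are they lost as the credal set widens?

Suppose that design $d$ costs $c$ times as much as design $f$. Then $d$ robustly
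yields more value per unit of cost if
\begin{equation}\label{eq:robust}
 \EVSI(P;d)>c\,\EVSI(P;f)\qquad\text{for every }P\in\Pset .
\end{equation}
For a single measure and $c=1$, Blackwell's theorem says that some decision model
satisfies \eqref{eq:robust} exactly when $f$ is not sufficient for $d$
\cite{blackwell}. On a credal set this is false. There are designs for which each
admissible measure favours $d$ in some model, while no model favours $d$ under all
of them.

Theorem~\ref{thm:blackwell} identifies the only obstruction. It is a piece of
background evidence, with all its posteriors in $\Pset$, in whose presence $f$
becomes sufficient for $d$. Such evidence is known in information theory as a
\emph{catalyst}. We then let $\Pset$ be the density-ratio class of log-radius $R$
and let $\kappa_R$ be the supremum of the values $c$ for which some model
satisfies \eqref{eq:robust}. Our main result, Theorem~\ref{thm:sharp}, is
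\[
 \kappa_R=\kappa_\infty+\frac{\lambda+o(1)}{R^2},
\]
with both constants explicit. Thus an optimization over all decision models,
constrained at every admissible prior, reduces to a finite-dimensional
maximization and one eigenvalue.

Earlier comparisons of experiments under ambiguity fix a rule for acting, such as
maxmin expected utility \cite{celen,lizhou,lim}. We compare classical values
measure by measure. Catalysis was discovered for entanglement by Jonathan and
Plenio \cite{jp} and characterized there by Turgut and Klimesh
\cite{turgut,klimesh}. The closest work to ours shows that strict inequalities
between R\'enyi divergences give sufficiency in large samples, and hence a
catalyst. This is due to Mu, Pomatto, Strack and Tamuz for two states
\cite{mpst} and to Farooq, Fritz, Haapasalo and Tomamichel for many states
\cite{ffht}; Haapasalo treats continuous sample spaces \cite{haapasalo}. Once
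Theorem~\ref{thm:blackwell} is known, the limit $\kappa_\infty$ can also be
deduced from those results. They do not determine how wide a catalyst must be,
and that is what matters for a given credal set. Necessary conditions on the
spread of entanglement catalysts appear in \cite{gg}. One-dimensional relatives
of our law occur for positive multipliers of polynomials \cite{curtiss} and for
extreme eigenvalues of Toeplitz forms \cite{kms}. To our knowledge, the link with
credal sets and the sharp law for experiments are new.

Section~\ref{sec:framework} defines robust comparisons.
Section~\ref{sec:theory} proves the three theorems.
Section~\ref{sec:application} applies them to sample size and solves one example
exactly. Section~\ref{sec:discussion} discusses their scope, and \ref{app}
proves three supporting lemmas.

\section{Comparing study designs on a credal set}
\label{sec:framework}

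We first recall the single-measure theory and then pass to a credal set. The last
two subsections introduce the coordinates and divergences used for finite
parameter spaces.

\subsection{Classical comparison under a single measure}

The parameter $\theta$ lies in a standard Borel space $\Theta$. A \emph{decision
model} is a finite set of strategies $a$ with bounded measurable net benefits
$\NB_a(\theta)$. A \emph{design} $d$ produces data $Y_d$ in a standard Borel space
through a kernel $K_d(\cdot\mid\theta)$. For a prior $P$, put
\[
 W_d(P)=\sup_\delta\E_P[\NB_{\delta(Y_d)}(\theta)],\qquad
 \EVSI(P;d)=W_d(P)-\max_a\E_P[\NB_a],
\]
where $\delta$ ranges over measurable policies. We write $d^n$ for $n$
replications of $d$, independent given $\theta$.

Given a prior, a signal $Z$ is \emph{sufficient} for $Z'$ if some Markov kernel
not depending on $\theta$ turns $Z$ into a signal that has the same joint law with
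$\theta$ as $Z'$. We use Blackwell's theorem in the following form
\cite{blackwell,strassen,torgersen}: $Z$ is sufficient for $Z'$ if and only if, in
every decision model, the optimal expected net benefit with $Z$ is at least that
with $Z'$.

\subsection{Robust comparisons and background evidence}

Let $\Pset$ be nonempty and compact in total variation. Every finitely generated
credal set qualifies. The \emph{robust value ratio} is
\[
 \kappa(\Pset;d,f)=\sup\{c>0:\text{some decision model satisfies }
 \eqref{eq:robust}\},
\]
with $\sup\emptyset=0$. Since EVSI is nonnegative and continuous in total
variation, a model satisfying \eqref{eq:robust} exists exactly when
$c<\kappa(\Pset;d,f)$.

A \emph{background signal in $\Pset$} is a random element $B$ of a standard Borel
space, jointly distributed with $\theta$, such that the law of $\theta$ given $B$
lies in $\Pset$ almost surely. Study data are independent of $B$ given $\theta$.

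To compare designs of unequal cost, we equalize their expected costs. Given $c>0$,
let $\tilde d$ run $d$ with probability $1/(1+c)$, and let $\tilde f$ run $f$ with
probability $c/(1+c)$. Otherwise each reports that no study was run.

\subsection{Finite parameter spaces and log-odds}
\label{sec:coordinates}

Now let $\Theta=\{0,\dots,k\}$ with $k\ge1$. For a strictly positive reference
measure $P_0$, the density-ratio class of log-radius $R$ is the polytope
\[
 \Pset_R=\{P:\ P(i)/P_0(i)\le e^R\,P(j)/P_0(j)\text{ for all }i,j\}.
\]
Write $\kappa_R=\kappa(\Pset_R;d,f)$. We use the log-odds
$u_i=\log\{P(i)/P(0)\}$ as a point $u\in\R^k$, always with $u_0=0$. Then $\Pset_R$
is a translate of $R\Omega_k$, where
\[
 \Omega_k=\{u\in\R^k:\ |u_i-u_j|\le1\text{ for }0\le i,j\le k\}.
\]

A design is \emph{regular} if the measures $K_d(\cdot\mid i)$ are distinct and
mutually absolutely continuous, with bounded log-likelihood ratios. Let
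$X_d\in\R^k$ be the vector of log-likelihood ratios against state $0$, distributed
as under state $0$. Define
\[
 T_dv(u)=\E\,v(u+X_d),\qquad J_dv=T_dv-v .
\]
Let $\Vset$ be the cone of functions $v(u)=V(e^{u_1},\dots,e^{u_k})$ with $V$
convex on $(0,\infty)^k$, and let $\Nset$ be the span of
$1,e^{u_1},\dots,e^{u_k}$. Both are invariant under the translations
$\tau_zv=v(\cdot+z)$. Likelihood ratios have mean one, so $J_d$ vanishes on
$\Nset$ and $J_dv\ge0$ for $v\in\Vset$.

A decision model gives $v(u)=\max_a\sum_{i=0}^ke^{u_i}\NB_a(i)$, and then
\[
 \EVSI(P;d)=P(0)\,J_dv(u).
\]
Every $v\in\Vset$ is a locally uniform limit of such functions, obtained from
finitely many supporting planes of $V$. Hence, for regular designs and any $P_0$,
\begin{equation}\label{eq:kappaR}
 \kappa_R=\sup\{c>0:\ J_dv>c\,J_fv\text{ on }R\Omega_k
 \text{ for some }v\in\Vset\}.
\end{equation}

\subsection{Divergences}
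\label{sec:divergences}

Put $G(\xi)=\xi\xi^{\top}-\operatorname{diag}(\xi)$ for $\xi\in\R^k$. For smooth
$v$, the matrix $G(\partial)v$ has entries $e^{u_i+u_j}\partial_i\partial_jV$. So
$v\in\Vset$ exactly when $G(\partial)v$ is positive semidefinite everywhere.

For an exponent $\alpha\in\R^k$, put $\alpha_0=1-\sum_{i\ge1}\alpha_i$. Call
$\alpha$ a \emph{vertex} if only one of $\alpha_0,\dots,\alpha_k$ is nonzero,
which is equivalent to $G(\alpha)=0$. With $x_0=0$,
\[
 x^\top G(\alpha)x=\Bigl(\sum_{i=0}^k\alpha_ix_i\Bigr)^2-\sum_{i=0}^k\alpha_ix_i^2,
\]
and the right side is unchanged by adding a constant to all $x_i$. If all
$\alpha_i\ge0$, it is minus a variance. If only $\alpha_i$ is positive, shifting
to $x_i=0$ shows that it is nonnegative. Otherwise it is indefinite, as one sees
from the indicator of a negative coordinate and from a mean-zero vector supported
on two positive coordinates.

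Let $\Sset$ consist of the non-vertices in the first two cases, with sign
$\sigma=-1$ and $\sigma=+1$ respectively. For $\alpha\in\Sset$, the function
$v_\alpha(u)=\sigma e^{\alpha\cdot u}$ lies in $\Vset$. The matrix
$\sigma G(\alpha)$ is positive definite when none of $\alpha_0,\dots,\alpha_k$
vanishes. With the Hellinger transform $H_d(\alpha)=\E\,e^{\alpha\cdot X_d}$,
\[
 J_dv_\alpha=\sigma\{H_d(\alpha)-1\}\,e^{\alpha\cdot u}.
\]
For regular $d$, the divergence $\sigma\{H_d(\alpha)-1\}$ is positive, by the
strict Jensen inequality on the states with $\alpha_i\ne0$. Likewise
$v_{ij}(u)=e^{u_i}(u_i-u_j)$ lies in $\Vset$ and $J_dv_{ij}=e^{u_i}D_{ij}(d)$,
where $D_{ij}(d)$ is the Kullback--Leibler divergence of $K_d(\cdot\mid i)$ from
$K_d(\cdot\mid j)$. These are the monotones of \cite{mpst,ffht}. Define
\[
 r(\alpha)=\frac{H_d(\alpha)-1}{H_f(\alpha)-1},\qquad
 r_{ij}=\frac{D_{ij}(d)}{D_{ij}(f)}\quad(i\ne j),\qquad
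 \kappa_\infty=\sup_{\alpha\in\Sset}r(\alpha).
\]
Each $r_{ij}$ is a limit of $r$ along an edge of the simplex, so
$r_{ij}\le\kappa_\infty$.

\section{Structural theory of robust comparisons}
\label{sec:theory}

The first theorem holds for general $\Theta$ and arbitrary designs. The other two
concern regular designs on a finite parameter space.

\subsection{A Blackwell theorem on a credal set}

\begin{theorem}[Robust preference or catalysis]\label{thm:blackwell}
Let $\Pset$ be nonempty and compact in total variation, and let $c>0$. Exactly one
of the following holds.
\begin{enumerate}
\item[(a)] Some decision model satisfies \eqref{eq:robust}.
\item[(b)] There is a background signal $B$ in $\Pset$ such that
$(B,Y_{\tilde f})$ is sufficient for $(B,Y_{\tilde d})$.
\end{enumerate}
For $c=1$, the designs $\tilde d,\tilde f$ may be replaced by $d,f$.
\end{theorem}

\begin{proof}
Each decision model defines a continuous function on $\Pset$,
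\[
 F(P)=W_{\tilde d}(P)-W_{\tilde f}(P)=\frac{\EVSI(P;d)-c\,\EVSI(P;f)}{1+c}.
\]
These functions form a convex cone. Scaling the net benefits scales $F$, and the
model with strategies $(a,a')$ and net benefits $\NB_a+\NB'_{a'}$ gives $F+F'$.
Statement (a) says that this cone meets the open cone of strictly positive
functions in $C(\Pset)$. By the Hahn--Banach and Riesz theorems, (a) fails exactly
when some probability measure $\pi$ on $\Pset$ satisfies
\begin{equation}\label{eq:pi}
 \int W_{\tilde d}\,\mathrm d\pi\le\int W_{\tilde f}\,\mathrm d\pi
 \qquad\text{in every decision model.}
\end{equation}
If the posterior given $B$ has law $\pi$, the two sides are the optimal expected
net benefits with $(B,Y_{\tilde d})$ and with $(B,Y_{\tilde f})$. Every $\pi$ arises
in this way: draw $B$ from $\pi$ and then $\theta$ from $B$. By Blackwell's
theorem, the existence of $\pi$ satisfying \eqref{eq:pi} is therefore equivalent to
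(b). For $c=1$, the same argument applies to $F=W_d-W_f$.
\end{proof}

The kernel in (b) may alter $B$ as well as the study data. This is why (b) can
hold when $f$ alone is not sufficient for $d$.

\begin{remark}[A comparison that is lost at a finite width]
The example of \cite{jp} can be read as two designs with four outcomes. Both are
uniform in state $0$. In state $1$, design $d$ has law $(0.4,0.4,0.1,0.1)$ and $f$
has law $(0.5,0.25,0.25,0)$. In the two-strategy model $V(x)=(x-1)_+$, direct
calculation shows that $d$ is preferred when the prior odds satisfy
$0.8<1/x<1.2$. After rescaling, $d$ can thus be robustly preferred on any odds
interval whose endpoints have ratio below $3/2$. Now take the binary signal with
laws $(0.5,0.5)$ and $(0.6,0.4)$. The state-$1$ law of $(B,Y_f)$ majorizes that of
$(B,Y_d)$, so this signal is a catalyst. Its two posterior odds have ratio $3/2$.
From that width on, no decision model robustly prefers $d$.
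\end{remark}

The theorem also shows how much a single endpoint of the envelope records.

\begin{corollary}[Envelope endpoints and simulation]
Let $\Theta$ be finite, let $\Pset$ be a compact set of strictly positive
measures, and let the measures $K_f(\cdot\mid i)$ be distinct. Suppose that the
upper EVSI endpoint of $f$ is at least that of $d$ in every decision model. Then
there is an $m$ such that $f^{n+m}$ is sufficient for $d^n$ for all $n$. The same
holds for lower endpoints.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:robust} with $c=1$ would make both endpoints of $d$ strictly
larger. Hence a catalyst $B$ exists, and its likelihood ratios are bounded. As in
\cite[Lemma~12]{ffht}, let $U_m\to I$ be the confusion matrix of a consistent
estimator of $\theta$ from $f^m$. For large $m$, $U_m^{-1}K_B$ is nonnegative and
so is a Markov kernel. Thus $f^m$ is sufficient for $B$. Now use $B$ to replace
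the other $n$ copies of $f$ by copies of $d$, one at a time.
\end{proof}

\subsection{The limit of wide credal sets}

For a state $i$ and a probability vector $\gamma$ on the other states, let
$\mu_d(i,\gamma)$ be the maximum of $\sum_j\gamma_j(w_i-w_j)$ over $w$ in the
support of $X_d$. It measures the strongest evidence for $i$ that $d$ can produce.
It is positive, being at least $\sum_j\gamma_jD_{ij}(d)$. The \emph{tail
condition} is
\begin{equation}\label{eq:tail}
 \mu_d(i,\gamma)<\mu_f(i,\gamma)\qquad\text{for all }i,\gamma .
\end{equation}

\begin{theorem}[Limiting value ratio]\label{thm:limit}
Let $d$ and $f$ be regular.
\begin{enumerate}
\item[(a)] $\kappa_R$ is nonincreasing in $R$, and $\kappa_R\ge\kappa_\infty$.
\item[(b)] Under \eqref{eq:tail}, $\kappa_\infty$ is finite and
$\kappa_R\to\kappa_\infty$.
\item[(c)] If $\mu_d(i,\gamma)>\mu_f(i,\gamma)$ for some $i,\gamma$, then
$\kappa_R=\infty$ for every $R$.
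\end{enumerate}
\end{theorem}

\begin{proof}
(a) The sets $\Pset_R$ increase with $R$, and
$J_dv_\alpha=r(\alpha)J_fv_\alpha>0$ everywhere.

(b) Let $\kappa^*=\lim_R\kappa_R$ and fix $0<c_0<\kappa^*$. Let $\Cset_c$ be the
cone of $v\in\Vset$, modulo $\Nset$, with $J_dv\ge cJ_fv$ on $\R^k$. By
Lemma~\ref{lem:local}, $\Cset_{c_0}$ has a compact base $\Bset$. For
$c_0\le c<\kappa^*$, \eqref{eq:kappaR} gives a strict solution on every
$R\Omega_k$, and Lemma~\ref{lem:local}(b) yields a limit in $\Cset_c\cap\Bset$.
These compact sets are nested, so $\bigcap_{c_0\le c<\kappa^*}\Cset_c$ is a nonzero
closed convex cone, invariant under translations. By Lemma~\ref{lem:eigen}, it
contains some $v_\alpha$ or some $\sum_j\gamma_jv_{ij}$. Hence
$r(\alpha)\ge\kappa^*$, or $r_{ij}\ge\kappa^*$ for some $j$. So $\kappa^*$ is finite
and at most $\kappa_\infty$.

(c) Take $\alpha_i=1+t$ and $\alpha_j=-t\gamma_j$ for $j\ne i$. Then
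$t^{-1}\log H_d(\alpha)\to\mu_d(i,\gamma)$ as $t\to\infty$, and likewise for $f$.
Hence $r(\alpha)\to\infty$.
\end{proof}

\subsection{The inverse-square law}

Suppose that $r$ attains $\kappa_\infty$ at exactly one $\alpha\in\Sset$ and that
every $r_{ij}<\kappa_\infty$. Label the states so that $\alpha_0,\dots,\alpha_s$
are nonzero and $\alpha_j=0$ for $j>s$. We call the pair $(d,f)$
\emph{nondegenerate} if, in addition,
\[
 Q=-\bigl(\partial_i\partial_jr(\alpha)\bigr)_{1\le i,j\le s}
 \text{ is positive definite},\qquad
 \sigma\,\partial_jr(\alpha)>0\quad(j>s).
\]
These are the usual sufficient conditions for a strict constrained maximum. The
last one says that $r$ decreases to first order when $\alpha$ leaves its face
within $\Sset$, and it is empty when $s=k$.

\begin{theorem}[Inverse-square law]\label{thm:sharp}
Let $(d,f)$ be a nondegenerate pair of regular designs satisfying
\eqref{eq:tail}. Let $\lambda>0$ be the principal Dirichlet eigenvalue of
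$-\frac12\sum_{i,j\le s}Q_{ij}\partial_i\partial_j$ on $\Omega_s$. Then
\[
 \lim_{R\to\infty}R^2(\kappa_R-\kappa_\infty)=\lambda .
\]
In particular, $\lambda=\pi^2Q/8$ when $s=1$.
\end{theorem}

For the lower bound we modulate $v_\alpha$ by an eigenfunction. The upper bound
must exclude every decision model, with no control over its smoothness. We do this
by testing the nonnegative function $J_gv$, for an auxiliary design $g$, against a
slowly varying weight.

\begin{proof}
All the operators $A$ below have the form $Av(u)=\int v(u+z)\,\nu(\mathrm dz)$ for
a finite signed measure $\nu$ of compact support. They commute. The \emph{symbol}
of $A$ is $\widehat A(\zeta)=\int e^{\zeta\cdot z}\nu(\mathrm dz)$, and its adjoint
is $A^*\psi(u)=\int\psi(u-z)\,\nu(\mathrm dz)$. For smooth $w$, Taylor's theorem
gives
\begin{equation}\label{eq:taylor}
\begin{split}
 e^{-\alpha\cdot u}A(e^{\alpha\cdot u}w)
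 ={}&\widehat A(\alpha)w+\nabla\widehat A(\alpha)\cdot\nabla w\\
 &+\tfrac12\operatorname{tr}\{\nabla^2\widehat A(\alpha)\nabla^2w\}
 +O(\sup|\nabla^3w|),
\end{split}
\end{equation}
where the supremum is over a ball of fixed radius about $u$. The same formula
holds for $e^{\alpha\cdot u}A^*(e^{-\alpha\cdot u}w)$ with the sign of the gradient
term reversed.

Put $A_0=J_d-\kappa_\infty J_f$ and $\Delta=\sigma\{H_f(\alpha)-1\}>0$. Since
$\widehat A_0=(H_f-1)(r-\kappa_\infty)$ near $\alpha$, there are linear forms $l_j$
such that
\begin{equation}\label{eq:symbol0}
 \frac\sigma\Delta\widehat A_0(\alpha+\xi)
 =-\frac12\sum_{i,j\le s}Q_{ij}\xi_i\xi_j
 +\sum_{j>s}\xi_j\{\partial_jr(\alpha)+l_j(\xi)\}+O(|\xi|^3).
\end{equation}

\emph{Lower bound.} Fix $0<t<\lambda$ and choose $\delta>0$ with
$\lambda'=\lambda/(1+\delta)^2>t$. Let $w>0$ be the principal eigenfunction on
$(1+\delta)\Omega_s$, whose eigenvalue is $\lambda'$. On
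$\Omega'=(1+\delta/2)\Omega_s$ it is smooth and bounded away from zero. For
$u\in R\Omega'$ put $v(u)=\sigma e^{\alpha\cdot u}w(u/R)$. In these $s$ variables,
\[
 G(\partial)v=e^{\alpha\cdot u}\{\sigma G(\alpha)\,w(u/R)+O(1/R)\},
\]
which is positive definite for large $R$. The image of $R\Omega'$ in the odds
$e^{u_i}$ is a convex polytope. So the corresponding $V$ is convex there, and the
supremum of its tangent planes extends it to a convex function on
$(0,\infty)^s$. Regard it as a function of $k$ variables that ignores the last
$k-s$. Then $v\in\Vset$. By \eqref{eq:taylor} and \eqref{eq:symbol0}, uniformly on
$R\Omega_k$,
\[
 (A_0-tR^{-2}J_f)v=\Delta R^{-2}e^{\alpha\cdot u}
 \{(\lambda'-t)\,w(u_1/R,\dots,u_s/R)+O(1/R)\}.
\]
This is positive for large $R$, so $\kappa_R\ge\kappa_\infty+t/R^2$.

\emph{Upper bound.} Fix $t>\lambda$. Suppose that for arbitrarily large $R$ there
is $v\in\Vset$ with
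\begin{equation}\label{eq:contra}
 (A_0-tR^{-2}J_f)v>0\qquad\text{on }R\Omega_k .
\end{equation}
We derive a contradiction in four steps. Choose $\delta>0$ and then
$\varepsilon>0$ so small that
\[
 t'=\frac{\lambda}{(1-3\delta)^2}+\frac{(k-s)\varepsilon\pi^2}{8\delta^2}<t .
\]
Let $Q_\varepsilon=Q\oplus\varepsilon I_{k-s}$ and
$L=-\frac12\operatorname{tr}(Q_\varepsilon\nabla^2)$. Then $t'$ is the principal
Dirichlet eigenvalue of $L$ on
\[
 U=(1-3\delta)\Omega_s\times[-\delta,\delta]^{k-s}\subset(1-\delta)\Omega_k .
\]

\emph{Step 1: removing the linear terms.} For $j>s$, let $B_jv(u)$ be the average
of $v$ at the two points obtained by adding $\log\frac32$ or $\log\frac12$ to
$u_j$, minus $v(u)$. This operator vanishes on $\Nset$ and is nonnegative on
$\Vset$. Its symbol at $\alpha+\xi$ is $-q\xi_j+O(\xi_j^2)$, with
$q=\frac12\log\frac43$. Put
\[
 A=A_0-tR^{-2}J_f+\Delta\sum_{j>s}\frac{\sigma\,\partial_jr(\alpha)}{q}\,
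 e^{-\alpha\cdot z^j}\tau_{z^j}B_j ,
\]
with $z^j\in\R^k$ to be chosen. The new coefficients are positive, so $Av\ge0$ on
$R\Omega_k$. The $j$th new term cancels the linear term
$\partial_jr(\alpha)\xi_j$ in \eqref{eq:symbol0}. Its quadratic part is
$-\partial_jr(\alpha)\,\xi_j\,(\xi\cdot z^j)$ plus a fixed multiple of $\xi_j^2$.
We can therefore choose the $z^j$, independently of $R$, so that
\begin{equation}\label{eq:symbol}
 \frac\sigma\Delta\widehat A(\alpha+\xi)
 =-tR^{-2}-\tfrac12\xi^\top Q_\varepsilon\xi+O(|\xi|^3+R^{-2}|\xi|).
\end{equation}

\emph{Step 2: a test function.} For a large even integer $p$, the function
\[
 \rho(x)=1-\sum_{0\le i<j\le k}\Bigl(\frac{x_i-x_j}{1-\delta/2}\Bigr)^p
\]
is positive on $U$. The set $\mathcal O=\{\rho>0\}$ lies in
$(1-\delta/2)\Omega_k$. Since $1-\rho$ is homogeneous and positive away from the
origin, $\nabla\rho$ vanishes only at the origin.

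Extend the positive principal eigenfunction of $L$ on $U$ by zero. By Kato's
inequality, the extension is a distributional subsolution of $L-t'$. Mollifying
gives a smooth $\varphi_0\ge0$ with compact support in $\mathcal O$ and
$L\varphi_0\le t'\varphi_0$. It is positive on some closed ball $D$ about the
origin.

Let $\varphi_1=e^{-\beta/\rho}$ on $\mathcal O$ and $\varphi_1=0$ elsewhere. On
$\mathcal O$,
\[
 -L\varphi_1=\varphi_1\Bigl\{\tfrac12(\beta^2\rho^{-4}-2\beta\rho^{-3})\,
 \nabla\rho^\top Q_\varepsilon\nabla\rho-\beta\rho^{-2}L\rho\Bigr\}.
\]
Fix $\beta$ so large that this is at least $\varphi_1\rho^{-4}$ on
$\mathcal O\setminus D$. Let $\varphi$ be $\varphi_1$ plus a large multiple of
$\varphi_0$. Since $(t-L)\varphi_0\ge(t-t')\varphi_0$, there is a constant $C$ such
that on $\mathcal O$
\begin{equation}\label{eq:test}
 (t-L)\varphi\ge C^{-1}\varphi\rho^{-4},\qquad
 |\nabla^j\varphi|\le C\varphi\rho^{-2j}\quad(j=1,2,3).
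\end{equation}

\emph{Step 3: integration by parts.} Take the design $g$ of Lemma~\ref{lem:local}
for $c=\kappa_\infty$, and put
\[
 h=J_gv,\qquad m(u)=e^{-\alpha\cdot u}h(u),\qquad
 \psi(u)=e^{-\alpha\cdot u}\varphi(u/R).
\]
The operator $A$ vanishes on $\Nset$. So for large $R$, that lemma and
\eqref{eq:contra} give
\begin{equation}\label{eq:Avh}
 0<Av\le Ch\qquad\text{on }R(1-\delta/4)\Omega_k .
\end{equation}
Here and below, constants do not depend on $R$ or $v$.

For $b\ge1$, define the interior region $I=\{u:\rho(u/R)\ge bR^{-1/2}\}$. By
\eqref{eq:test}, a bounded displacement from a point of $I$ changes
$\log\varphi(u/R)$ by $O(b^{-2})$. It changes $\rho(u/R)$ by a factor $1+o(1)$.
Thus \eqref{eq:taylor} and \eqref{eq:symbol} give, on $I$,
\begin{align*}
 \sigma A^*\psi&=-\Delta R^{-2}e^{-\alpha\cdot u}
 \bigl\{(t-L)\varphi+O(R^{-1}\varphi\rho^{-6})\bigr\},\\
 \sigma J_g^*\psi&=\psi\,\bigl\{\sigma(H_g(\alpha)-1)+O(b^{-2})\bigr\},
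\end{align*}
where $\varphi$ and $\rho$ are evaluated at $u/R$ and the implied constants do not
depend on $b$. On $I$ we have $R^{-1}\rho^{-6}\le b^{-2}\rho^{-4}$. We can
therefore fix $b$ so large that
\begin{equation}\label{eq:signs}
 \sigma A^*\psi\le-C^{-1}R^{-2}\psi,\qquad \sigma J_g^*\psi\ge0
 \qquad\text{on }I .
\end{equation}

Outside $I$, both $A^*\psi$ and $J_g^*\psi$ are supported in a boundary layer
\[
 \Lambda=\{u:\ -C_1/R\le\rho(u/R)<bR^{-1/2}\}.
\]
For large $R$, both $I$ and $\Lambda$ lie in $R(1-\delta/4)\Omega_k$. Within bounded
distance of $\Lambda$ we have $\rho(u/R)\le2bR^{-1/2}$, and hence
$\varphi(u/R)\le e^{-\beta\sqrt R/(2b)}$. Since $A$ and $J_g$ commute,
\[
 \int(\sigma A^*\psi)\,h=\int(\sigma J_g^*\psi)\,Av .
\]
Split both integrals over $I$ and $\Lambda$. By \eqref{eq:Avh} and
\eqref{eq:signs},
\begin{equation}\label{eq:upper}
 \int_Im(u)\varphi(u/R)\,\mathrm du
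 \le CR^2e^{-\beta\sqrt R/(2b)}\int_\Lambda m(u)\,\mathrm du .
\end{equation}

\emph{Step 4: the boundary layer.} Define $\vartheta\in(0,1)$ by
$\vartheta^p=1-5bR^{-1/2}$. For $u\in\Lambda$ and large $R$,
\[
 \rho(\vartheta u/R)=1-\vartheta^p\{1-\rho(u/R)\}\ge4bR^{-1/2}.
\]
So $\vartheta\Lambda\subset I$ and
$\varphi(\vartheta u/R)\ge e^{-\beta\sqrt R/(4b)}$. The segment from $\vartheta u$
to $u$ has length $O(\sqrt R)$ and lies in $R(1-\delta/4)\Omega_k$. By
Lemma~\ref{lem:growth}, $m(u)\le e^{o(\sqrt R)}m(\vartheta u)$ uniformly on
$\Lambda$. A change of variables gives
\[
 \int_Im(u)\varphi(u/R)\,\mathrm du
 \ge e^{-\beta\sqrt R/(4b)-o(\sqrt R)}\int_\Lambda m(u)\,\mathrm du .
\]
The last integral is positive by \eqref{eq:Avh}, so this contradicts
\eqref{eq:upper} for large $R$. Hence $\kappa_R\le\kappa_\infty+t/R^2$ for all
large $R$.
\end{proof}

\begin{corollary}[The narrowest catalyst]\label{cor:width}
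Under the assumptions of Theorem~\ref{thm:sharp}, let $R(c)$ be the infimum of the
$R$ for which some background signal $B$ in $\Pset_R$ makes $(B,Y_{\tilde f})$
sufficient for $(B,Y_{\tilde d})$. Then
\[
 R(c)\sim\sqrt{\frac{\lambda}{c-\kappa_\infty}}
 \qquad\text{as }c\downarrow\kappa_\infty .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:blackwell}, such a signal exists exactly when $\kappa_R\le c$.
Apply Theorem~\ref{thm:sharp} and the monotonicity of $\kappa_R$.
\end{proof}

\section{Worked applications}
\label{sec:application}

\subsection{Sample size and the share of perfect information}

Let the regular design $d$ describe one patient, and let $\chi<1$ be the minimum
of $H_d$ over the simplex. For two states, $-\log\chi$ is the Chernoff information,
which governs the demand for large samples under a single prior \cite{ms}. Over a
wide credal set, it governs comparisons at every sample size.

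\begin{proposition}[What a smaller trial can robustly deliver]
Let $1\le n<m$. Then
\[
 \kappa(\Pset_R;d^n,d^m)\ \downarrow\ \frac{1-\chi^n}{1-\chi^m}
 \qquad\text{as }R\to\infty .
\]
For two states, this pair is always nondegenerate, so Theorem~\ref{thm:sharp} gives
the rate. If $d^m$ is replaced by perfect information, the limit is $1-\chi^n$.
\end{proposition}

\begin{proof}
Condition \eqref{eq:tail} holds because $\mu_{d^n}=n\mu_d$. We have
$r=\Phi(H_d)$, where $\Phi(x)=(1+\dots+x^{n-1})/(1+\dots+x^{m-1})$ has negative
derivative on $(0,\infty)$. Since $H_d>1$ on the part of $\Sset$ outside the
simplex, $\kappa_\infty=\Phi(\chi)$. For two states, $H_d''>0$ and
$r_{ij}=\Phi(1)<\Phi(\chi)$, which gives nondegeneracy.

Perfect information is worth at least as much as $d^m$, so letting $m\to\infty$
bounds the last limit by $1-\chi^n$. Conversely, take $\alpha$ in the simplex with
$H_d(\alpha)=\chi$, and approximate $v_\alpha$ by a maximum $v$ of its tangent
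functions. All net benefits in this model are nonpositive, so the value of perfect
information is at most $-P(0)v(u)$. On $\Pset_R$, the ratio $J_{d^n}v/(-v)$ tends
uniformly to $1-\chi^n$.
\end{proof}

For example, take a test with sensitivity and specificity $0.75$, so that
$\chi=\sqrt3/2$. Under a uniform prior and zero--one loss, a second test adds
nothing. Over wide credal sets, the share of the value of two tests that one test
can robustly deliver falls to $1/(1+\chi)\approx0.536$. Its share of the value of
perfect information falls to about $0.134$.

\subsection{Two diagnostic tests, solved exactly}

Let $d$ be the same test, and let $f$ have sensitivity and specificity $0.90$.
Direct calculation gives
$r(\alpha)=5/\{8+4\sqrt3\cosh((\alpha-\frac12)\log3)\}$.

\begin{proposition}[Exact value ratio]\label{prop:exact}
If $2R=N\log3$ for an integer $N\ge0$, then
\[
 \kappa_R=\frac{5}{8+4\sqrt3\cos\{\pi/(N+2)\}}.
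\]
\end{proposition}

\begin{proof}
Call the right side $c$, and translate the odds interval to $[1,3^N]$. Let
$\Gamma_d(x,t)$ be the value of $J_d$ applied to the hinge $(\,\cdot-t)_+$ at odds
$x$. Then $\Gamma_d(3^j,3^l)=3^{(j+l)/2}\gamma^d_{|j-l|}$, and likewise for $f$.
The only nonzero coefficients are $\gamma^d_0=\frac12$, $\gamma^f_0=\frac45$ and
$\gamma^f_1=\frac{\sqrt3}5$. With $w_j=3^{-j/2}\sin\{\pi(j+1)/(N+2)\}$, the sum
\[
 \sum_{j=0}^Nw_j(\Gamma_d-c\,\Gamma_f)(3^j,t)
\]
is zero at $t=1,3,\dots,3^N$ and nonpositive at the other powers of $3$. It is
affine between consecutive powers, so it is nonpositive for all $t>0$. In every
decision model, $V$ is affine plus a positive combination of hinges. Hence
$\kappa_R\le c$.

Conversely, take $V(x)=\sum_{l=0}^Nw_l(x-3^l)_+$. By symmetry in $j$ and $l$,
$J_dv=cJ_fv>0$ at the odds $1,3,\dots,3^N$. Both sides are affine in $x$ between
these points, so $\kappa_R\ge c$.
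\end{proof}

Expanding the cosine gives
$\kappa_R-\kappa_\infty\sim10\sqrt3\,\pi^2/\{(8+4\sqrt3)^2N^2\}$. This equals
$-\pi^2r''(\frac12)/(8R^2)$, in agreement with Theorem~\ref{thm:sharp}.

Table~\ref{tab} shows that moderate imprecision already matters. If the weaker
test costs half as much as the stronger one, it is better value in some model with
a precise prevalence. Once the prevalence may lie anywhere between $0.36$ and
$0.64$, it is robustly better value in no model.

\begin{table}[ht]
\centering
\caption{Largest share of the value of the $90\%$ test that the $75\%$ test can
deliver at every admissible prevalence, over all decision models
(Proposition~\ref{prop:exact}).}
\label{tab}
\begin{tabular}{@{}ccc@{}}
\toprule
$N$ & Admissible prevalence & $\kappa_R$\\
\midrule
$0$ & $0.5$ & $0.625$\\
$1$ & $[0.366,0.634]$ & $0.436$\\
$2$ & $[0.25,0.75]$ & $0.388$\\
$4$ & $[0.10,0.90]$ & $0.357$\\
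$\to\infty$ & $\to(0,1)$ & $0.335$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

\subsection{What the credal set changes}
Under a single measure, a decision model can place its decision thresholds exactly
where one study does well. A robust conclusion must survive shifts of the prior,
which limits this freedom. As the set widens, the extremal models approach those
whose values are only rescaled by such shifts, and these are the divergences. The
width of the credal set therefore interpolates between Blackwell's one-observation
order and the large-sample order of \cite{mpst,ffht}, although each study is run
only once.

\subsection{Limitations}
The ratio $\kappa$ is a supremum over decision models. It can rule out a robust
conclusion before any net benefits are elicited, but confirming one in a given
model still requires the envelope. Theorems~\ref{thm:limit} and~\ref{thm:sharp}
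assume finitely many states and bounded log-likelihood ratios, so they do not cover
the normal trial model of \cite{iskandar}. We have not treated ties in
\eqref{eq:tail}, or the rate when the maximum of $r$ is degenerate or not unique.

\subsection{Conclusion}
One study can be robustly preferred to another exactly when the credal set is too
narrow to contain a catalyst. For density-ratio classes, the attainable advantage
decreases to a ratio of divergences, and its excess over that ratio is
asymptotically a Dirichlet eigenvalue divided by the square of the log-radius.

\appendix
\section{Proofs of the supporting results}
\label{app}

Throughout, $d$ and $f$ are regular and satisfy \eqref{eq:tail}, and $c>0$ is
fixed. Call $v\in\Vset$ a \emph{solution} on a set if $J_dv\ge cJ_fv$ there. Let
$\Cset$ be the cone of solutions on $\R^k$, taken modulo $\Nset$, with the quotient
topology of locally uniform convergence.

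\begin{lemma}[Local control]\label{lem:local}
There are a regular design $g$ and a number $R_0$ such that the following hold,
with $h_v=J_gv$.
\begin{enumerate}
\item[(a)] For each $a\ge2$ there is $C$ with this property. If $v$ is a solution
within distance $a+R_0$ of $u$, and $\ell\in\Nset$ satisfies $\ell\le v$ and
$\ell(u)=v(u)$, then for $|z|\le a$,
\[
 0\le(v-\ell)(u+z)\le Ch_v(u),\qquad h_v(u+z)\le Ch_v(u).
\]
\item[(b)] Let $v_n$ be solutions on balls about $0$ whose radii tend to infinity.
If $J_dv_n(0)>0$, then $h_{v_n}(0)>0$ for large $n$. If $h_{v_n}(0)=1$, then a
subsequence converges modulo $\Nset$ to an element of
$\Bset=\{v\in\Cset:h_v(0)=1\}$. The set $\Bset$ is compact, and $h_v>0$ everywhere
for each nonzero $v\in\Cset$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By compactness, \eqref{eq:tail} holds with a uniform margin. Partition the
support of $X_f$ into finitely many small cells, and report only the cell. This
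preserves \eqref{eq:tail} with some margin $\delta>0$, and by Jensen's inequality
it does not increase $J_fv$. So we may assume that $X_f$ has finite support $E$.

Fix a state $i$ and a point $w$ in the support of $X_d$, or $w=0$. By the minimax
theorem, some $w'\in\operatorname{conv}E$ satisfies
$w'_i-w'_j\ge w_i-w_j+\delta$ for all $j\ne i$. Let $g=\tilde d^{\,N}$, with $N$ to
be chosen. Add $N$ such inequalities, and round the total weights on $E$ to
integers with sum $N$. For every $w$ in the support of $X_g$ and every $i$, this
gives a sum $w^i$ of $N$ points of $E$ with
\[
 w^i_i-w^i_j\ge w_i-w_j+N\delta-C_0\qquad(j\ne i),
\]
where $C_0$ depends only on $E$.

For $|z|\le2$, consider the matrix with entries
\[
 M_{ji}=\exp\{(w^i-w-z)_j-(w^i-w-z)_i\},\qquad0\le i,j\le k .
\]
Its diagonal entries are $1$. Fix $N$ so large that its other entries are always at
most $1/(2k)$. The map $x\mapsto\mathbf1-(M-I)x$ is then a contraction of
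$[0,1]^{k+1}$, so $Mx=\mathbf1$ has a nonnegative solution. Hence there are
$p_i\ge0$ with $e^{w_j+z_j}=\sum_ip_ie^{w^i_j}$ for all $j$. Taking $j=0$ shows that
$\sum_ip_i=1$. By convexity,
\[
 v(u+z+w)\le\max_iv(u+w^i)\qquad(v\in\Vset).
\]

Replace $v$ by $v-\ell$, so that $v\ge0$ and $v(u)=0$. There are finitely many
possible points $w^i$, and each has positive probability under $\tilde f^N$.
Therefore
\begin{equation}\label{eq:doubling}
 T_gv(u+z)\le C\,T_{\tilde f}^Nv(u)\le C\,T_{\tilde d}^Nv(u)=Ch_v(u).
\end{equation}
The second inequality holds if $v$ is a solution within a fixed distance $R_0$ of
$u$. Indeed, $T_{\tilde d}-T_{\tilde f}=(J_d-cJ_f)/(1+c)$, and
\[
 T_{\tilde d}^N-T_{\tilde f}^N
 =\sum_{n=0}^{N-1}T_{\tilde d}^{\,n}T_{\tilde f}^{N-1-n}(T_{\tilde d}-T_{\tilde f}).
\]
The left side of \eqref{eq:doubling} is at least $h_v(u+z)$. It is also at least
$\{c/(1+c)\}^Nv(u+z)$, because $g$ may run no study. This proves both bounds for
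$|z|\le2$.

For larger $z$, move from $u$ to $u+z$ in steps of length at most one. Each step
multiplies $h_v$ by at most $C$. The supporting functions at consecutive points
differ by $O(h_v(u))$ on a unit ball. Since $\Nset$ is finite-dimensional and
translation invariant, they differ by $O(h_v(u))$ at $u+z$ as well, with a constant
depending on $a$. Summing these differences proves (a).

(b) By (a), if $h_v(u)=0$ then $v=\ell$ on the ball of radius $a$ about $u$. This
gives both positivity statements. If $h_{v_n}(0)=1$, the functions $v_n-\ell_n$ are
locally uniformly bounded. They are convex in the odds, so a subsequence converges
locally uniformly. The limit lies in $\Bset$.
\end{proof}

The next argument is the classical fixed-point method for translation-invariant
cones; compare \cite{furstenberg}.

\begin{lemma}[Invariant cones contain a divergence]\label{lem:eigen}
Let $\mathcal K$ be a nonzero closed convex subcone of $\Cset$ that is invariant
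under translations. Then $\mathcal K$ contains $v_\alpha$ for some
$\alpha\in\Sset$, or $\sum_{j\ne i}\gamma_jv_{ij}$ for some state $i$ and
probability vector $\gamma$.
\end{lemma}

\begin{proof}
For fixed $z$, the map $v\mapsto\tau_zv/h_v(z)$ is a continuous self-map of the
compact convex set $\mathcal K\cap\Bset$. By the Schauder--Tychonoff theorem,
$\tau_z$ has an eigenvector in $\mathcal K$. The intersection of its eigenspace with
$\mathcal K$ is again a cone of the stated kind. So any finitely many translations
have a common eigenvector in $\mathcal K\cap\Bset$. By compactness, some
$v\in\mathcal K\cap\Bset$ satisfies $\tau_zv=h_v(z)v$ modulo $\Nset$ for all $z$.
The function $h_v$ is continuous, positive and multiplicative, so
$h_v(z)=e^{\alpha\cdot z}$ for some $\alpha\in\R^k$. Integrating the eigenvalue
relation against a smooth bump in $z$ shows that $v$ is smooth.

The matrix $M=G(\partial)v$ therefore has the form $e^{\alpha\cdot u}M^0$, with
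$M^0$ positive semidefinite and nonzero. From
$G_{ab}(\partial)M_{ij}=G_{ij}(\partial)M_{ab}$ we get
$G_{ab}(\alpha)M^0=M^0_{ab}G(\alpha)$. If $\alpha$ is not a vertex, then $M^0$ is a
nonzero multiple of $G(\alpha)$. So $\alpha\in\Sset$ by
Section~\ref{sec:divergences}. The kernel of $G(\partial)$ is $\Nset$, so $v$ is a
positive multiple of $v_\alpha$ modulo $\Nset$.

If $\alpha$ is a vertex, relabel the states so that $\alpha=0$. This is allowed
because the eigenvalue relation is symmetric in the states when written for the
homogeneous function $x_0V(x_1/x_0,\dots,x_k/x_0)$. Now $M$ is constant. The
identity $(\partial_i-1)M_{ij}=\partial_jM_{ii}$ for $i\ne j$ shows that it is
diagonal. Hence $v=-\sum_jM_{jj}u_j=\sum_jM_{jj}v_{0j}$ modulo $\Nset$.
\end{proof}

The last lemma adapts the Krein--Rutman construction of positive eigenvectors
\cite{kr}.

\begin{lemma}[Growth of solutions]\label{lem:growth}
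Let $c=\kappa_\infty$. Suppose that $r$ attains $\kappa_\infty$ only at
$\alpha\in\Sset$ and that every $r_{ij}<\kappa_\infty$. For each $\eta>0$ there are
$C$ and $R_1$ such that
\[
 h_v(u+z)\le Ce^{\alpha\cdot z+\eta|z|}\,h_v(u)
\]
whenever $v$ is a solution within distance $R_1$ of the segment from $u$ to $u+z$.
\end{lemma}

\begin{proof}
Of the functions listed in Lemma~\ref{lem:eigen}, only $v_\alpha$ is a solution. So
every cone $\mathcal K$ as in that lemma contains $v_\alpha$.

Put $\eta'=\eta/\sqrt k$, and let $y$ be a coordinate unit vector or its negative.
We claim that for all large $n$,
\begin{equation}\label{eq:claim}
 \max_{v\in\Bset}h_v(ny)<e^{n(\alpha\cdot y+\eta')} .
\end{equation}
Otherwise, take $v_n\in\Bset$ violating this for arbitrarily large $n$. Put
$q=e^{\alpha\cdot y+\eta'/2}$ and $w_n=\sum_{j=0}^nq^{-j}\tau_{jy}v_n$. Then
$h_{w_n}(0)\ge e^{n\eta'/2}$, and
\[
 \tau_yw_n-qw_n+qv_n=q^{-n}\tau_{(n+1)y}v_n\in\Cset .
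\]
Divide by $h_{w_n}(0)$ and pass to a convergent subsequence. Since $\Bset$ is
compact, the term in $v_n$ tends to zero. We obtain $w\in\Bset$ with
$\tau_yw-qw\in\Cset$. Thus $\{w\in\Cset:\tau_yw-qw\in\Cset\}$ is a nonzero closed
convex cone, invariant under translations. It contains $v_\alpha$, so
$(e^{\alpha\cdot y}-q)v_\alpha\in\Cset$. This is impossible, because the
coefficient is negative and $h_{v_\alpha}>0$. The claim follows.

Fix $n$ satisfying \eqref{eq:claim} for all $2k$ choices of $y$. By
Lemma~\ref{lem:local} and translation invariance, there is a radius such that
\[
 h_v(u+ny)\le e^{n(\alpha\cdot y+\eta')}h_v(u)
\]
for every solution on the ball of that radius about $u$. Indeed, counterexamples on
growing balls could be normalized and would have a limit violating
\eqref{eq:claim}. Now follow a staircase path with steps $ny$ that stays within
bounded distance of the segment, ends within bounded distance of $u+z$, and has
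length at most $\sqrt k\,|z|$. Multiply the inequalities along the path, and apply
Lemma~\ref{lem:local}(a) to the remaining displacement.
\end{proof}

\end{document}
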